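# Clusters Can Replace Eigenvectors when There Is No Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider approximating all smooth signals on a weighted graph by signals that are constant on clusters. The first $k$ Laplacian eigenvectors approximate every signal of unit energy with squared error $1/\lambda_{k+1}$, and no $k$ features do better. Existing guarantees for clusters assume an eigengap, let the clusters depend on the signal, or lose factors polynomial in $k$ and $1/\lambda_{k+1}$. We prove that every graph has a soft partition into $k$ clusters that is within a factor $O(\log k)$ of the eigenvector bound, for all signals at once. An ordinary partition into $(1+\varepsilon)k$ clusters comes within $O(\varepsilon^{-1}\log k)$. The logarithm is necessary even with polynomially many clusters, and ordinary partitions can be forced to lose $\Omega(1/\varepsilon)$. The construction makes no assumption on the spectrum, the degrees or the cluster sizes.

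## 1 Introduction

Many learning methods assume that the target function changes little along the edges of a graph. The standard way to use this assumption is to expand the target in the first $k$ eigenvectors of the Laplacian. This is done in semi-supervised learning [5], reinforcement learning [19] and the theory of contrastive learning [12]. If $\mathcal E(f)$ is the weighted sum of squared differences of $f$ across edges, the expansion has squared error at most $\mathcal E(f)/\lambda_{k+1}$.

In practice, clusters often take the place of eigenvectors, as in graph coarsening [17] and cluster-based labeling [9]. A clustering stores one symbol per vertex instead of $k$ real numbers, and it predicts by averaging. This raises the following question:

*How much accuracy is lost, on an arbitrary graph, when $k$ eigenvectors are replaced by about $k$ clusters?*

To make this precise, let $\Pi$ replace a signal by its average on each cluster. We look for a partition such that
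$$\|f-\Pi f\|^2\le \tau\,\mathcal E(f)\qquad\text{for all } f,\tag{1.1}$$
with $\tau$ close to $1/\lambda_{k+1}$.

Three partial answers are known. First, if the graph has $k$ clusters whose conductance is much smaller than $\lambda_{k+1}$, their indicators nearly span the first $k$ eigenvectors [25, 26, 18]. This assumption already fails for grids. Second, every single signal is within squared distance $O(\mathcal E(f)/\lambda_{k+1})$ of a step function with $O(k)$ values [14]. The steps depend on $f$, so they are not available to a learner. Third, every graph can be partitioned into at most $k$ induced expanders of conductance $\Omega(\lambda_{k+1}/k^2)$ [23]. Through Cheeger's inequality, this route leads to bounds of the form $\mathrm{poly}(k)/\lambda_{k+1}^2$. As far as we know, it was open whether $\tau=\mathrm{polylog}(k)/\lambda_{k+1}$ is achievable, even with polynomially many clusters.

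**Contributions.** We show that the worst-case loss is $\Theta(\log k)$. If a vertex may be shared among clusters, $k$ clusters suffice for this bound. If it may not, $(1+\varepsilon)k$ clusters suffice for any fixed $\varepsilon>0$, while insisting on $k$ clusters raises the loss to $\widetilde\Theta(k)$. Table 1 summarizes the bounds.

| Type of partition | Via expander partitions [23] | This paper | Lower bound (Prop. 3.4) |
|---|---|---|---|
| Soft, $k$ clusters | $\mathrm{poly}(k)/\lambda^2$ | $O(\log k)/\lambda$ | $\Omega(\log k)/\lambda$ |
| Hard, $(1+\varepsilon)k$ clusters, $\varepsilon$ fixed | $\mathrm{poly}(k)/\lambda^2$ | $O(\log k)/\lambda$ | $\Omega(\log k)/\lambda$ |
| Hard, $k$ clusters | $\mathrm{poly}(k)/\lambda^2$ | $O(k\log k)/\lambda$ | $\Omega(k)/\lambda$ |

*Table 1: Worst-case values of $\tau$, with $\lambda=\lambda_{k+1}$. The second column refers to the normalized Laplacian.*

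## 2 Settings

### 2.1 Smooth signals on a graph

A graph consists of a set $V$ of $n$ vertices, masses $\mu(x)>0$, and symmetric edge weights $w_{xy}\ge0$. Integrals, inner products and norms of functions are taken with respect to $\mu$. The energy and the Laplacian are
$$\mathcal E(f)=\sum_{\{x,y\}}w_{xy}(f(x)-f(y))^2=\langle f,Lf\rangle,\qquad Lf(x)=\frac1{\mu(x)}\sum_yw_{xy}(f(x)-f(y)).$$
The eigenvalues of $L$ are $0=\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $\phi_1,\dots,\phi_n$. Unit masses give the combinatorial Laplacian, and masses equal to the degrees give the normalized one. Quadratic forms extend to vector-valued functions by summing over coordinates. We write $\lesssim$ for inequality up to an absolute constant.

### 2.2 Hard and soft partitions

For $s:V\to[0,\infty)$, let
$$\operatorname{Var}_s(f)=\min_{c\in\mathbb R}\int s\,(f-c)^2\,d\mu .$$

**Definition 2.1.** A *soft partition* into $m$ clusters is a family of nonnegative functions $\chi_1,\dots,\chi_m$ that sum to $1$. It is *hard* if they are indicators. Its *approximation constant* $\tau(\chi)$ is the least $\tau\in[0,\infty]$ such that
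$$\sum_{i}\operatorname{Var}_{\chi_i}(f)\le\tau\,\mathcal E(f)\qquad\text{for all }f.$$

For hard partitions this is (1.1). For soft partitions, the left side is the expected error when each vertex $x$ reports a random cluster $i$ with probability $\chi_i(x)$.

Every soft partition into $m<n$ clusters has $\tau(\chi)\ge1/\lambda_{m+1}$. Indeed, some nonzero $f\in\operatorname{span}(\phi_1,\dots,\phi_{m+1})$ is orthogonal to all $\chi_i$, and for this $f$ the left side equals $\|f\|^2$.

## 3 Main results

Throughout, $1\le k<n$ and $\lambda_{k+1}>0$.

### 3.1 Upper bounds for arbitrary graphs

**Theorem 3.1 (Soft partitions).** Every graph has a soft partition $\chi$ into at most $k$ clusters with
$$\tau(\chi)\lesssim\frac{\log(2k)}{\lambda_{k+1}}.$$

**Theorem 3.2 (Hard partitions).** For every integer $q\ge0$, every graph has a hard partition $\chi$ into at most $k+q$ clusters with
$$\tau(\chi)\lesssim\Big(1+\frac k{q+1}\Big)\frac{\log(2k)}{\lambda_{k+1}}.$$

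The proofs are in Appendix B. They are constructive, using one semidefinite program, one maximum flow, and polynomially many operations on matrices of size $O(n)$.

**Corollary 3.3 (Learning with clusters).**

(a) Let $\mu(V)=1$. There is a randomized rule that queries at most $k$ labels non-adaptively and predicts each label by copying one of them. For every labeling, with any number of classes, its expected error is $O(\log(2k)\,\mathrm{cut}/\lambda_{k+1})$. Here $\mathrm{cut}$ is the total weight of edges between different classes.

(b) There is a partition into at most $2k$ clusters such that, for every $j$, every unit vector $f\in\operatorname{span}(\phi_1,\dots,\phi_j)$ satisfies $\|f-\Pi f\|^2\lesssim\log(2k)\,\lambda_j/\lambda_{k+1}$.

(c) With unit masses and independent centered noise $\xi$ of variance $\sigma^2$, the same partition satisfies
$$\mathbb E\|\Pi(f+\xi)-f\|^2\le2k\sigma^2+O\big(\log(2k)\,\mathcal E(f)/\lambda_{k+1}\big).$$

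*Proof.* For (a), query one vertex from each distribution proportional to $\chi_i\mu$, and let $x$ copy the $i$-th answer with probability $\chi_i(x)$. If $f$ is the one-hot encoding of the labels, the expected error is $\sum_i\operatorname{Var}_{\chi_i}(f)$, and $\mathcal E(f)=2\,\mathrm{cut}$. Parts (b) and (c) follow from Theorem 3.2 with $q=k$, since $\Pi$ is an orthogonal projection of rank at most $2k$. ∎

**Comparison with prior work.** Part (b) is a gap-free counterpart of the structure theorems of [25, 18]. Compared with the step-function approximation of [14], Theorem 3.2 exchanges the quantifiers, so that one partition serves all signals. Compared with [23], the dependence on $1/\lambda_{k+1}$ is linear and the dependence on $k$ is logarithmic. Our clusters need not induce expanders, and Proposition 3.4(c) shows that this freedom is needed.

### 3.2 Lower bounds and optimality

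**Proposition 3.4.**

(a) For every $A\ge1$ there is $c_A>0$ such that, for every $k\ge3$, some hypercube has $\tau(\chi)\ge c_A\log k/\lambda_{k+1}$ for all soft partitions into at most $k^A$ clusters.

(b) For $0\le q<k$, some graph has $\tau(\chi)\ge \frac{k}{2(q+1)\lambda_{k+1}}$ for all hard partitions into at most $k+q$ clusters.

(c) For all $k$ and $m$, there is a graph with $\lambda_{k+1}\ge1$ on which the following holds. If only edges inside clusters are counted on the right of (1.1), then every hard partition into at most $m$ clusters needs $\tau\ge k/2$.

The proof is in Appendix F. By (a), Theorem 3.1 is optimal up to a constant, and so is Theorem 3.2 for $\Omega(k)\le q\le\mathrm{poly}(k)$. By (b), Theorem 3.2 is optimal up to the logarithm for all smaller $q$.

## 4 Algorithm sketch

Scale the weights so that $\lambda_{k+1}=1$. The averaging operator of a partition is a positive semidefinite Markov operator whose trace is the number of clusters. We therefore view any such operator as a fractional clustering, as in the relaxation of Peng and Wei [24]. The heat kernel $e^{-tL}$ is a fractional clustering with approximation constant at most $t$. However, its trace may fall to $O(k)$ only at time $t\approx\log n$, and it still has to be rounded.

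**Algorithm 1.**

1. Compute a smoothing kernel $S$ of trace $O(k)$.
2. Repeatedly extract *tight sets*, on which a smoothed random walk mixes and from which it rarely escapes. Give each of the $m$ tight sets one sink.
3. Choose at most $k-m$ further sinks by sparsification.
4. Route the mass of all vertices to the sinks. Let $\chi_i(x)$ be the fraction of the mass of $x$ that reaches sink $i$.

### 4.1 Smoothing: removing the dependence on $n$

By duality, $S$ exists if every Euclidean embedding of the graph has a cheap facility location solution. If an embedding has none, Gaussian bumps at the appropriate local scales give more than $k$ independent directions of small energy. This contradicts $\lambda_{k+1}=1$. The bumps must decay to $1/k$, which costs a factor $\log k$ in energy.

### 4.2 Inner stage: rounding a kernel of small trace

A sink is a nonnegative function that says where a cluster can absorb mass. Given a kernel, sparsification selects sinks that can absorb a constant fraction of every set from which the walk rarely escapes. Their number is a constant times the trace of a fixed power of the kernel. A flow then carries all mass to the sinks. Every vertex is a source and congestion is bounded, so the flow paths have geometric tails. This controls their squared length.

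### 4.3 Outer stage: isolating tight clusters

The inner stage alone gives $O(k)$ clusters. To reach $k$, we compare the trace of the walk at two time scales. If the traces nearly agree, we find a tight set, make the walk die near it, and repeat. We show that $m$ tight sets leave a trace of at most $k-m+1$. When no test succeeds, a constant number of further steps shrinks this trace by a large factor. That saving pays for the overhead of the inner stage.

## 5 Related work

**Eigenvalues and partitions.** Higher-order Cheeger inequalities [15, 16] turn small eigenvalues into disjoint sparse cuts. We go in the complementary direction and turn a large eigenvalue into one partition that approximates every sparse cut. Decompositions with guarantees on inner conductance are studied in [23] and, recently, in [27].

**Coarsening and clustering.** The constant in (1.1) is the quality measure of aggregation-based multigrid [21]. Related errors appear in graph coarsening [17] and in block averaging of Markov chains [7]. Minimizing $\tau$ is a case of clustering in the spectral norm [13, 26]. Algorithms for that problem compete with the best partition, which for general point sets can be arbitrarily worse than the best subspace. Our results bound this gap for graphs.

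**Techniques.** The smoothing step uses the radii of Mettu and Plaxton [20] and their relation to facility location cost [2]. Its spectral part is close to the local-to-global argument of [3], and to [22], where most of an embedded graph of low threshold rank is covered by few balls. Traces of powers were used to find non-expanding sets in [1]. For mixture learning, Dmitriev et al. [11] isolate clusters with a two-scale test, so that the overhead of a list-producing routine is charged only to the remaining mass. Our outer stage uses this accounting, with times in place of radii. The barrier arguments follow Batson, Spielman and Srivastava [4] and their extensions to two families [6], higher rank [10] and stable rank [8].

## 6 Discussion and future work

Up to a factor $\log k$, assuming that a signal is smooth on a graph implies that it is nearly constant on $k$ fixed clusters, with the error that $k$ eigenvectors would guarantee.

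The absolute constant in Theorem 3.1 is very large because of the outer stage, and we have not tried to optimize it. For hard partitions with $q=o(k)$, a gap of at most $\log k$ remains between our bounds. It would also be useful to have a nearly linear time construction.

## Appendix A. Kernels and guarantees of the stages

### A.1 Detailed setting

The product $\tau(\chi)\lambda_{k+1}$ does not change when $\mu$ or $w$ is rescaled. In Appendices A–E we therefore assume $\mu(V)=1$ and $\lambda_{k+1}=1$. Put $\ell=\ln(2k)$. Let $Q$ be the orthogonal projection onto $\operatorname{span}(\phi_{k+1},\dots,\phi_n)$, so that $\|Qf\|^2\le\mathcal E(f)$.

A *kernel* is a symmetric function $K:V\times V\to[0,\infty)$ with $\int K(x,y)\,d\mu(y)\le1$ for all $x$. It acts by $Kf(x)=\int K(x,y)f(y)\,d\mu(y)$ and has operator norm at most $1$. It is *Markov* if $K1=1$. Products and traces are those of operators, and $K_y=K(\cdot,y)$. The symbol $\le$ compares entries, and $\preceq$ is the positive semidefinite (PSD) order. An indicator $1_D$ also denotes multiplication by $1_D$. Define
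$$\mathcal D_K(f)=\tfrac12\iint K(x,y)(f(x)-f(y))^2\,d\mu(x)\,d\mu(y).$$
We use three standard facts.

- If $K\le K'$, then $\mathcal D_K\le\mathcal D_{K'}$, $K^j\le (K')^j$ and $\operatorname{tr}K^j\le\operatorname{tr}(K')^j$.
- If $K$ is Markov, then $\mathcal D_K(f)=\langle f,(I-K)f\rangle$. If it is also PSD, then $\mathcal D_{K^j}\le j\mathcal D_K$.
- The heat kernel $P_s=e^{-sL}$ is PSD and Markov, and $\mathcal D_{P_s}\le s\mathcal E$.

Fix the absolute constants
$$\varepsilon_0=10^{-10},\qquad J=3/\varepsilon_0,\qquad h=2^J,\qquad\gamma=10^{-5}/h.$$

### A.2 Guarantees

**Lemma A.1 (Smoothing).** For an absolute constant $C_0\ge2$, there is a PSD Markov kernel $S$ with $\operatorname{tr}S\le C_0k$ and $\mathcal D_S\le C_0\ell\,\mathcal E$.

**Lemma A.2 (Outer stage).** There are an integer $0\le m\le k$, functions $s_1,\dots,s_m\ge0$, and a kernel $Y$ such that, with $u=k-m+1$:

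(i) $\operatorname{tr}Y^2\le u$ and $\operatorname{tr}Y^{2h}\le u/20$;

(ii) $1-Y1\le\sum_is_i\le6$;

(iii) $\mathcal D_Y(f)+\sum_i\operatorname{Var}_{s_i}(f)\lesssim\ell\,\mathcal E(f)$ for all $f$.

**Lemma A.3 (Inner stage).** Let $u\ge1$, and let $Y$ be a kernel satisfying (i). There is a family of fewer than $u$ functions $s'_j\ge0$ such that:

(a) for every $f$ there is $\tilde f$ with $\|f-\tilde f\|^2+\sum_j\operatorname{Var}_{s'_j}(\tilde f)\lesssim\mathcal D_Y(f)$;

(b) every $U\subseteq V$ satisfies $\mu(U)-\langle1_U,Y1_U\rangle+\sum_j\langle s'_j,1_U\rangle\ge\gamma\mu(U)$.

**Lemma A.4 (Routing).** Let $Y$ be a kernel, and let $s_1,\dots,s_p\ge0$ satisfy
$$\langle1_U,Y1_{U^c}\rangle+\sum_i\langle s_i,1_U\rangle\ge\gamma\mu(U)\qquad\text{for all }U\subseteq V.\tag{A.1}$$
Then there is a soft partition $\chi_1,\dots,\chi_p$ such that, for all $f$ and $g$,
$$\sum_i\operatorname{Var}_{\chi_i}(f)\lesssim\mathcal D_Y(f)+\|f-g\|^2+\sum_i\operatorname{Var}_{s_i}(g).$$

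## Appendix B. Proofs of Theorems 3.1 and 3.2

### B.1 Proof of Theorem 3.1

Take $Y$ and the $s_i$ from Lemma A.2, and the $s'_j$ from Lemma A.3. Together there are at most $m+(u-1)=k$ functions. By (ii),
$$\mu(U)-\langle1_U,Y1_U\rangle=\langle1_U,Y1_{U^c}\rangle+\langle1_U,1-Y1\rangle\le\langle1_U,Y1_{U^c}\rangle+\sum_i\langle s_i,1_U\rangle .$$
With (b), this shows that the combined family satisfies (A.1).

Given $f$, take $\tilde f$ from (a). Since $\sum_is_i\le6$,
$$\sum_i\operatorname{Var}_{s_i}(\tilde f)\le2\sum_i\operatorname{Var}_{s_i}(f)+12\|f-\tilde f\|^2 .$$
Apply Lemma A.4 with $g=\tilde f$. By (a) and (iii), every term on its right side is $O(\ell\,\mathcal E(f))$. ∎

### B.2 Proof of Theorem 3.2

Let $\chi$ be the soft partition of Theorem 3.1, and let $\tau=\tau(\chi)\lesssim\ell$. Since $\tau$ is finite, each $\chi_i$ is supported on one connected component. Discard any $\chi_i$ that vanishes identically.

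Let $a(x)$ be the vector with coordinates $\phi_j(x)/\sqrt{\lambda_j}$, for those $j\le k$ with $\lambda_j>0$. Then $\mathcal E(z^\top a)=|z|^2$ for all $z$. Let $c_i$ be the mean of $a$ under $\chi_i\mu$, and put
$$v_{x,i}=\sqrt{\mu(x)/\tau}\,(a(x)-c_i),\qquad M_x=\sum_i\chi_i(x)v_{x,i}v_{x,i}^\top .$$
The definition of $\tau$ gives $\sum_xM_x\preceq I$.

We assign vertices one at a time, always to a cluster $i(x)$ with $\chi_{i(x)}(x)>0$. Set $b=2+4k/(q+1)$ and
$$A=\sum_{x\text{ assigned}}v_{x,i(x)}v_{x,i(x)}^\top+2\sum_{x\text{ unassigned}}M_x,\qquad R=(bI-A)^{-1}.$$
We maintain $A\prec bI$ and $\operatorname{tr}R\le(q+1)/4$. Both hold at the start, when $A\preceq2I$.

Suppose at least $q+1$ vertices are unassigned. Since $\sum_x\operatorname{tr}(RM_x)\le\operatorname{tr}R$, one of them has $\operatorname{tr}(RM_x)\le1/4$. If $M_x=0$, assign it to any allowed cluster, which leaves $A$ unchanged. Otherwise let
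$$R'=(R^{-1}+2M_x)^{-1}\preceq R,\qquad\alpha=\operatorname{tr}(R'^2M_x)>0 .$$
We have $R=(R'^{-1}-2M_x)^{-1}\succeq R'+2R'M_xR'$, so $\operatorname{tr}R'\le\operatorname{tr}R-2\alpha$. Averaging over $i$ with weights $\chi_i(x)$ gives an allowed $v=v_{x,i}$ with
$$\frac{v^\top R'^2v}{2\alpha}+v^\top R'v\le\frac34 .$$
By the Sherman–Morrison formula, adding $vv^\top$ keeps $A\prec bI$ and raises the trace by $v^\top R'^2v/(1-v^\top R'v)\le2\alpha$. The invariant is preserved.

When at most $q$ vertices remain, make them singletons. Let $\Pi$ be the averaging operator of the resulting partition. Write any $f$ as $f_0+z^\top a+Qf$, with $f_0$ constant on connected components. Then $\Pi f_0=f_0$, and $A\preceq bI$ gives
$$\|f-\Pi f\|\le\sqrt{b\tau}\,|z|+\|Qf\| .$$
Since $|z|^2+\|Qf\|^2\le\mathcal E(f)$, Cauchy–Schwarz yields $\|f-\Pi f\|^2\le(b\tau+1)\mathcal E(f)$. ∎

## Appendix C. Proof of Lemma A.1

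**Reduction to one embedding.** The PSD Markov kernels form a compact convex set. By the minimax theorem, it suffices to find, for each $a\ge0$ and $X\succeq0$ with $a+\operatorname{tr}X=1$, such a kernel $S$ with
$$a(\operatorname{tr}S-C_0k)+\operatorname{tr}\big(X(I-S-C_0\ell L)\big)\le0 .$$
By continuity we may assume $a>0$. Write $X/a=\sum_jg_j\otimes g_j$ and $g=(g_j)_j$. It is then enough to find a hard partition whose averaging operator satisfies
$$\operatorname{tr}\Pi+\mathcal D_\Pi(g)\lesssim k+\ell\,\mathcal E(g).\tag{C.1}$$

**A greedy partition.** Let $d(x,y)=|g(x)-g(y)|$, let $B(x,r)$ be the closed ball, and define
$$r(x)=\min\{r>0:\ r^2\mu(B(x,r))\ge1\}.$$
Inclusion of balls gives $|r(x)-r(y)|\le d(x,y)$. Process the vertices in nondecreasing order of $r$. Assign $x$ to an existing center within distance $4r(x)$ if there is one. Otherwise make $x$ a center. Then $\mathcal D_\Pi(g)\le16\int r^2$.

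The balls $B(z,r(z))$ around the centers are disjoint. Every $y$ in such a ball has $r(y)\ge\frac34r(z)$, since otherwise the center of $y$ would precede $z$ and lie within $4r(z)$ of it. Each ball therefore contributes at least $9/16$ to $\int r^2$. Hence
$$\operatorname{tr}\Pi+\mathcal D_\Pi(g)\le18\int r^2 .\tag{C.2}$$

**Bounding the radii.** For $\rho\in\{2^j:j\in\mathbb Z\}$, let
$$\theta_\rho(x)=\max\{0,\ \min\{r(x)-\rho/2,\ 2\rho-r(x)\}\}.$$
This function is $1$-Lipschitz for $d$ and is at most $\rho$. For each $x$, at most two of the values $\theta_\rho(x)$ are nonzero. If $\frac34\rho\le r(x)\le\frac32\rho$, then $\theta_\rho(x)\ge r(x)/3$.

The Gaussian similarity function is PSD, so there are unit vectors $\psi_\rho(x)$ with
$$\psi_\rho(x)^\top\psi_\rho(y)=\exp(-4\ell\,d(x,y)^2/\rho^2).$$
Put $\Psi(x)=\bigoplus_\rho\theta_\rho(x)\psi_\rho(x)$. Then $\|\Psi\|^2\ge\frac19\int r^2$. Scale $\rho$ contributes
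$$(\theta_\rho(x)-\theta_\rho(y))^2+2\theta_\rho(x)\theta_\rho(y)\big(1-e^{-4\ell d(x,y)^2/\rho^2}\big)\le(1+8\ell)\,d(x,y)^2$$
to $|\Psi(x)-\Psi(y)|^2$. At most four scales contribute, so $\mathcal E(\Psi)\le4(1+8\ell)\mathcal E(g)$.

Let $N$ be the integral operator with entries
$$N(x,y)=\Psi(x)^\top\Psi(y)=\sum_\rho\theta_\rho(x)\theta_\rho(y)e^{-4\ell d(x,y)^2/\rho^2}.$$
Split the terms according to whether $d(x,y)\le\rho/2$.

- If $\theta_\rho(x)>0$, then $\rho/2<r(x)$, so $\mu(B(x,\rho/2))<4/\rho^2$. The near terms thus form a symmetric nonnegative operator with row integrals at most $8$. Its norm is at most $8$.
- The far terms are nonnegative and entrywise at most $\frac1{2k}\sum_\rho\theta_\rho(x)\theta_\rho(y)$. Their norm is at most $\frac1{2k}\sum_\rho\|\theta_\rho\|^2=\frac1{2k}\|\Psi\|^2$.

Therefore
$$\|\Psi\|^2=\sum_{j\le k}\langle\phi_j,N\phi_j\rangle+\|Q\Psi\|^2\le8k+\tfrac12\|\Psi\|^2+\mathcal E(\Psi).$$
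This gives $\int r^2\lesssim k+\ell\,\mathcal E(g)$, and (C.2) implies (C.1). ∎

## Appendix D. Proof of the outer stage guarantees

Take $S$ from Lemma A.1, and set
$$t=100\ln(C_0k),\qquad Z=SP_tS,\qquad\bar P=\frac1t\int_0^tP_s\,ds,\qquad\bar Z=\frac1{2t}\int_0^{2t}SP_sS\,ds .$$
The three operators are PSD Markov kernels. Applying Cauchy–Schwarz to the three steps of a stationary walk gives $\mathcal D_{SP_sS}\le3(2\mathcal D_S+\mathcal D_{P_s})$. Hence
$$\mathcal D_Z+\mathcal D_{\bar Z}\lesssim\ell\,\mathcal E.\tag{D.1}$$

Call a nonempty set $B$ *tight* if there is $1\le j\le h$ such that $Z^j(x,y)\ge0.99/\mu(B)$ for all $x,y\in B$.

For $T\subseteq V$, define
$$D=\{x:\bar PS1_T(x)\ge1/2\},\qquad H_s=e^{-s(L+1_D)},\qquad Y_T=1_{T^c}\,SH_tS\,1_{T^c}.$$
The operator $H_s$ describes the walk killed at rate $1$ on $D$, and its entries are nonnegative. Differentiating $H_sP_{r-s}$ in $s$ gives
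$$P_r-H_r=\int_0^rH_s1_DP_{r-s}\,ds.\tag{D.2}$$
In particular $H_t\le P_t$. So $Y_T$ is a PSD kernel with $Y_T\le Z$.

### D.1 Auxiliary lemmas

**Lemma D.1 (Each tight set removes one unit of trace).** If $T$ is a union of $m$ disjoint tight sets, then $m\le k$ and $\operatorname{tr}Y_T\le k-m+1$.

*Proof.* Since $Z\preceq S^2\preceq I$, every $g$ satisfies
$$\|g-Sg\|^2\le\mathcal D_Z(g),\qquad\langle Sg,(I-P_t)Sg\rangle\le\mathcal D_Z(g).$$
Also $Q\preceq2(I-P_t)$ and $(I-\bar P)^2\preceq I-P_t$. The triangle inequality now gives
$$\|Qg\|\le(1+\sqrt2)\sqrt{\mathcal D_Z(g)},\qquad\|g-\bar PSg\|\le2\sqrt{\mathcal D_Z(g)}.\tag{D.3}$$

Let $B$ be one of the tight sets. Since $Z\succeq Z^j$, we have $\langle1_B,Z1_{B^c}\rangle=\mathcal D_Z(1_B)\le0.01\mu(B)$. On $B\setminus D$ we have $\bar PS1_B<1/2$, so (D.3) gives $\mu(B\setminus D)\le0.16\mu(B)$.

Now let $g=\sum_Bc_B1_B$. For $x,y$ not in the same tight set, use $(g(x)-g(y))^2\le2g(x)^2+2g(y)^2$. This yields $\mathcal D_Z(g)\le0.02\|g\|^2$. Consequently,
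$$\|Qg\|\le0.4\|g\|,\qquad\|1_{D^c}g\|\le0.4\|g\|.$$

Let $F$ be spanned by the eigenvectors of $L+1_D$ with eigenvalue at most $0.01$. Every $f\in F$ has $\|Qf\|\le0.1\|f\|$ and $\|1_Df\|\le0.1\|f\|$. Thus $|\langle f,g\rangle|\le\frac12\|f\|\|g\|$, and
$$\|f+g\|^2\ge\tfrac12(\|f\|^2+\|g\|^2),\qquad\|Q(f+g)\|^2\le0.17(\|f\|^2+\|g\|^2).$$
The map $(f,g)\mapsto(I-Q)(f+g)$ is therefore injective, so $\dim F+m\le k$. Evaluating the trace in an eigenbasis of $L+1_D$ gives
$$\operatorname{tr}Y_T\le\operatorname{tr}(H_tS^2)\le\dim F+e^{-t/100}\operatorname{tr}S^2\le k-m+1.\qquad∎$$

**Lemma D.2 (Two-scale test).** Let $W$ be a PSD kernel with $\operatorname{tr}W^4>(1-\varepsilon_0)\operatorname{tr}W^2$. Then some nonempty $B$ has $W^2(x,x')\ge0.99/\mu(B)$ for all $x,x'\in B$.

*Proof.* Define
$$\Delta(y)=\int W(x,y)\|W_x-W_y\|^2\,d\mu(x)+2(1-W1(y))\|W_y\|^2 .$$
Expanding the square and using $\operatorname{tr}W^3\ge\operatorname{tr}W^4$, we get
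$$\int\Delta\,d\mu=2(\operatorname{tr}W^2-\operatorname{tr}W^3)<2\varepsilon_0\int\|W_y\|^2\,d\mu(y).$$
Choose $y$ with $\Delta(y)<2\varepsilon_0\|W_y\|^2$. Put $a=10^{-3}$ and $B=\{x:\|W_x-W_y\|\le a\|W_y\|\}$. Markov's inequality gives
$$\int_BW_y\,d\mu\ge1-\varepsilon_0-2\varepsilon_0/a^2\ge1-a .$$
By Cauchy–Schwarz, $\|W_y\|^2\ge(1-a)^2/\mu(B)$. For $x,x'\in B$, it follows that
$$W^2(x,x')=\langle W_x,W_{x'}\rangle\ge(1-3a)\|W_y\|^2\ge0.99/\mu(B).\qquad∎$$

### D.2 Proof of Lemma A.2

Start with $T=\emptyset$. Test the hypothesis of Lemma D.2 for $W=Y_T^{2^i}$, $0\le i<J$. If a test succeeds, the set $B$ it produces is tight, because $W^2\le Z^{2^{i+1}}$ and $2^{i+1}\le h$. It is disjoint from $T$, because $W^2$ vanishes on the rows in $T$. Add $B$ to $T$ and repeat. By Lemma D.1, the process stops with $m\le k$ sets $B_1,\dots,B_m$. Let $Y=Y_T$ for the final $T$.

**Proof of (i).** Lemma D.1 gives $\operatorname{tr}Y^2\le\operatorname{tr}Y\le u$. All $J$ tests fail, so $\operatorname{tr}Y^{2h}\le(1-\varepsilon_0)^Ju\le e^{-3}u\le u/20$.

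**Proof of (ii).** On $D$ we have $1\le2\bar PS1_T$. Using (D.2) twice, and the nonnegativity of all entries,
$$1-H_t1=\int_0^tH_s1_D\,ds\le\frac2t\int_0^t\!\!\int_0^tH_s1_DP_{s'}S1_T\,ds'\,ds\le\frac2t\int_0^{2t}P_rS1_T\,dr .$$
Applying $S$ gives $1-SH_tS1\le4\bar Z1_T$. Outside $T$ we have $Y1\ge SH_tS1-Z1_T$. Hence, on all of $V$,
$$1-Y1\le6K1_T,\qquad\text{where }K=(I+Z+4\bar Z)/6 .$$
Set $s_i=6K1_{B_i}$. Since $K$ is Markov, (ii) follows.

**Proof of (iii).** We have $\operatorname{Var}_{1_B}(f)=\frac1{2\mu(B)}\iint_{B\times B}(f(x)-f(y))^2$. Tightness and disjointness therefore give
$$\sum_i\operatorname{Var}_{1_{B_i}}(f)\le2\sum_{j=1}^h\mathcal D_{Z^j}(f)\le2h^2\mathcal D_Z(f).$$
Let $c_i$ be the mean of $f$ on $B_i$. Then
$$\sum_i\operatorname{Var}_{s_i}(f)\le6\sum_i\iint K(x,y)1_{B_i}(y)(f(x)-c_i)^2\le24\mathcal D_K(f)+12\sum_i\operatorname{Var}_{1_{B_i}}(f).$$
Finally, $\mathcal D_Y\le\mathcal D_Z$. Now (D.1) proves (iii). ∎

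## Appendix E. Proofs of the inner stage and routing guarantees

### E.1 Proof of Lemma A.3

**Candidate sinks.** Let $X(x,y)=Y(x,y)$ if $Y(x,y)\le\|Y_y\|^2/\gamma$, and $X(x,y)=0$ otherwise. By Markov's inequality,
$$\int(Y-X)(x,y)\,d\mu(x)\le\gamma\qquad\text{for every }y.\tag{E.1}$$
Put $a(x)=\int X(x,y)\,d\mu(y)$, $\Omega=\{a\ge1/2\}$ and $\sigma_y=1_\Omega X(\cdot,y)$. Then
$$\|\sigma_y\|_1\le1,\qquad\int\sigma_y\,d\mu(y)=a1_\Omega,\qquad\int\|\sigma_y\|_\infty\,d\mu(y)\le\frac{\operatorname{tr}Y^2}{\gamma}\le\frac u\gamma .$$
We omit the indices $y$ with $\sigma_y=0$.

**The variance forms.** Let $\mathcal V(f)=\int\operatorname{Var}_{\sigma_y}(f)\,d\mu(y)$. Centering the $y$-th variance at $f(y)$ shows that $\mathcal V(f)\le2\mathcal D_Y(f)$. On $L^2(\Omega,a\mu)$, define
$$Mf=\frac1a\int\frac{\langle\sigma_y,f\rangle}{\|\sigma_y\|_1}\,\sigma_y\,d\mu(y).$$
This operator is self-adjoint and PSD, and $\mathcal V(f)=\langle f,(I-M)f\rangle_{a\mu}$. So $M\preceq I$. Moreover,
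$$\operatorname{tr}M=\int\frac{\langle\sigma_y,\sigma_y/a\rangle}{\|\sigma_y\|_1}\,d\mu(y)\le\frac{2u}\gamma .$$
Let $\tilde f=Mf$ on $\Omega$ and $\tilde f=f$ elsewhere. Since $a\ge1/2$ on $\Omega$,
$$\|f-\tilde f\|^2\le2\mathcal V(f).\tag{E.2}$$

The forms $G'_y(f)=\mu(y)\operatorname{Var}_{\sigma_y}(\tilde f)$ sum to $\langle f,M^2(I-M)f\rangle_{a\mu}$. Regard them as PSD operators on the quotient of $L^2(\Omega,a\mu)$ by $\ker(I-M)$, equipped with the norm $\mathcal V^{1/2}$. There they sum to $M^2$, which is at most $I$ and has trace at most $2u/\gamma$.

**The coverage forms.** On $L^2(\mu)$, the rank-one forms $G''_y(f)=\mu(y)\langle\sigma_y,f\rangle^2$ sum to a PSD kernel $W\le Y^2$. Thus $W\preceq I$ and $\operatorname{tr}W\le u$. Let $E$ be spanned by the eigenvectors of $W$ with eigenvalue at least $1-\frac1{2h}$. Since $(1-\frac1{2h})^h\ge\frac12$,
$$\dim E\le2\operatorname{tr}W^h\le2\operatorname{tr}Y^{2h}\le u/10 .$$

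**Proof of (a).** If $E=0$, choose no sinks, and (a) follows from (E.2). Otherwise $u\ge10$, and $r=\lfloor u/2\rfloor$ satisfies $4\dim E\le0.4u\le r<u$.

Apply Lemma G.1 with $b=3u$. Its rank-one family is $G''_y$ restricted to $E$, where $E$ carries the norm $\langle f,Wf\rangle^{1/2}$. Its second family is $\gamma G'_y\oplus G''_y$. We obtain weights $c_y\ge0$, at most $r$ of them nonzero. With $\mathcal C=\sum_yc_yG''_y$, they satisfy
$$\mathcal C(f)\ge\tfrac12\|f\|^2\quad(f\in E),\qquad\mathcal C(f)\le68\|f\|^2,\qquad\sum_yc_yG'_y(f)\le\frac{68}\gamma\mathcal V(f),\tag{E.3}$$
where the last two bounds hold for all $f$. The sinks are the nonzero functions $s'_y=c_y\mu(y)\sigma_y$. Now (E.2) and (E.3) give (a).

**Proof of (b).** We may assume $\langle1_U,Y1_U\rangle>(1-\gamma)\mu(U)$. Let $a_U(x)=\int_UX(x,y)\,d\mu(y)\le1$. By (E.1), $\int_U(1-a_U)\le2\gamma\mu(U)$. Outside $\Omega$ we have $a_U\le1-a_U$, so $\int_{U\setminus\Omega}a_U\le2\gamma\mu(U)$. Hence
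$$\int_U\langle\sigma_y,1_U\rangle\,d\mu(y)=\int_{U\cap\Omega}a_U\ge(1-4\gamma)\mu(U).$$
By Cauchy–Schwarz, $\langle1_U,W1_U\rangle\ge(1-8\gamma)\mu(U)$.

Write $1_U=f_1+f_2$ with $f_1\in E$ and $f_2\perp E$. Then $\|f_2\|^2\le16h\gamma\,\mu(U)=1.6\cdot10^{-4}\mu(U)$. In particular $E\ne0$, and (E.3) gives
$$\sqrt{\mathcal C(1_U)}\ge\|f_1\|/\sqrt2-\sqrt{68}\,\|f_2\|\ge\tfrac12\sqrt{\mu(U)} .$$
Since $0\le\langle\sigma_y,1_U\rangle\le1$, we conclude that $\sum_y\langle s'_y,1_U\rangle\ge\mathcal C(1_U)\ge\mu(U)/4$. ∎

### E.2 Proof of Lemma A.4

Build a network on $V$ with $p$ additional terminals. Vertex $x$ has supply $\mu(x)$. The arc from $x$ to a vertex $y$ has capacity $\mu(x)\mu(y)Y(x,y)/\gamma$. The arc from $x$ to terminal $i$ has capacity $\mu(x)s_i(x)/\gamma$. By (A.1) and the max-flow min-cut theorem, some flow $\varphi$ delivers all supply to the terminals.

The inflow and outflow at $x$ satisfy $\mathrm{in}(x)\le\mu(x)/\gamma$ and $\mathrm{out}(x)=\mathrm{in}(x)+\mu(x)$. With $\theta=1/(1+\gamma)$, this gives
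$$\mathrm{in}(x)\le\theta\,\mathrm{out}(x),\qquad\mu(x)\le\mathrm{out}(x)\le2\mu(x)/\gamma .$$

Start a walk at $X_0\sim\mu$, and let it leave $x$ along arc $e$ with probability $\varphi_e/\mathrm{out}(x)$. For all $j\ge0$,
$$\Pr[X_j=x]\le\theta^j\,\mathrm{out}(x),\qquad\Pr[\text{step }j\text{ uses }e]\le\theta^j\varphi_e .\tag{E.4}$$
Indeed, the first bound holds for $j=0$ and implies the second. Summing the second over the arcs into $x$ gives the first bound for $j+1$. The walk therefore reaches a terminal almost surely. Let $\chi_i(x)$ be the probability that it ends at terminal $i$, given $X_0=x$.

Let $X_*$ be the last vertex visited, and let $\Delta_j$ be the increments of $f$ along the walk up to $X_*$. Cauchy–Schwarz gives $(\sum_j\Delta_j)^2\le(1-\sqrt\theta)^{-1}\sum_j\theta^{-j/2}\Delta_j^2$. With (E.4),
$$\mathbb E(f(X_0)-f(X_*))^2\le\frac{2\,\mathcal D_Y(f)}{\gamma(1-\sqrt\theta)^2}.$$
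Summing (E.4) over $j$ also gives
$$\Pr[X_*=x]\lesssim\mu(x),\qquad\Pr[X_*=x\text{ and the terminal is }i]\lesssim\mu(x)s_i(x).$$
Let $c_i$ attain $\operatorname{Var}_{s_i}(g)$, and let $\iota$ be the terminal reached. Then $\sum_i\operatorname{Var}_{\chi_i}(f)\le\mathbb E(f(X_0)-c_\iota)^2$. Decompose
$$f(X_0)-c_\iota=\big(f(X_0)-f(X_*)\big)+\big(f(X_*)-g(X_*)\big)+\big(g(X_*)-c_\iota\big).$$
By the preceding estimates, the three second moments are $O(\mathcal D_Y(f))$, $O(\|f-g\|^2)$ and $O(\sum_i\operatorname{Var}_{s_i}(g))$. ∎

## Appendix F. Proof of Proposition 3.4

**Case (a).** Take the hypercube $\{\pm1\}^N$ with $N=\lceil4A\ln k\rceil\le5A\ln k$ and the uniform probability measure. Scale the weights so that characters of degree $j$ have eigenvalue $j$. Choose $c\in(0,1]$ with $c\ln(5eA/c)\le1$. For $j=c\ln k$, at most $(eN/j)^j\le k$ eigenvalues are at most $j$. So $\lambda_{k+1}>c\ln k$.

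Let cluster $i$ have mass $p_i>0$ and mean $z_i\in\mathbb R^N$. Jensen's inequality gives
$$e^{|z_i|^2}\le\frac1{p_i}\int\chi_i(x)e^{z_i^\top x}\,d\mu(x)\le\frac{e^{|z_i|^2/2}}{p_i}.$$
Thus $|z_i|^2\le2\ln(1/p_i)$. The total error of the $N$ coordinate functions is
$$N-\sum_ip_i|z_i|^2\ge N-2\ln(k^A)\ge N/2 .$$
Each coordinate has energy $1$, so $\tau(\chi)\ge1/2$.

**Case (b).** Use unit masses and weights. Take $q+1$ disjoint stars with $p=\lfloor k/(q+1)\rfloor$ leaves each, and add isolated vertices until $n=k+q+1$. The largest eigenvalue of each star is $p+1$, so $\lambda_{k+1}=p+1\ge k/(q+1)$.

Two vertices must share a cluster. If they lie in different components, then $\tau(\chi)=\infty$. Otherwise one of them is a leaf. Its indicator has energy $1$ and error at least $1/2$.

**Case (c).** Take $N=m+1$ light vertices of mass $1$ and $k$ hubs of mass $N$. Join every light vertex to every hub with weight $1/k$. On the $N$-dimensional space of functions that vanish on the hubs, $\mathcal E(f)=\|f\|^2$. Hence $\lambda_{k+1}\ge1$.

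Some cluster contains two light vertices. If it has at most one hub, the indicator of one of these vertices has error at least $1/2$ and internal energy at most $1/k$. Otherwise, the indicator of one of its hubs has error at least $N/2$ and energy at most $N/k$. ∎

## Appendix G. A sparsification bound

**Lemma G.1.** Let $v_j\in\mathbb R^p$, $p\ge1$, satisfy $\sum_jv_jv_j^\top=I$. Let $G_j\succeq0$ be matrices whose sum $G$ satisfies $G\preceq I$ and $0<\operatorname{tr}G\le b$. For every integer $r\ge4p$, there are weights $c_j\ge0$, at most $r$ of them nonzero, with
$$\sum_jc_jv_jv_j^\top\succeq I,\qquad\sum_jc_jG_j\preceq8(1+b/r)I .$$

*Proof.* We use the lower barrier step of [4, Lemma 3.4 and Claim 3.6], in the following form. Suppose $B\succ lI$ and $\operatorname{tr}(B-lI)^{-1}\le1/2$. Then there are explicit numbers $\beta_j$ with $\sum_j\beta_j\ge1/2$ such that, whenever $\beta_j>0$, both conditions hold for $B+v_jv_j^\top/\beta_j$ and $l+1$.

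For the upper barrier, suppose $A\prec zI$ and $\Phi=\operatorname{tr}(G(zI-A)^{-1})\le1/4$. Put $R=((z+4)I-A)^{-1}$ and
$$\delta=\Phi-\operatorname{tr}(GR)\ge4\operatorname{tr}(GR^2)>0,\qquad\alpha_j=\frac{\operatorname{tr}(GRG_jR)}\delta+\operatorname{tr}(RG_j)\ge0 .$$
Since $G\preceq I$, we have $\operatorname{tr}(GRGR)\le\operatorname{tr}(GR^2)$. So $\sum_j\alpha_j\le\frac14+\frac14$. Hence some $j$ has $\beta_j>0$ and $\beta_j\ge\alpha_j$.

For this $j$ we have $\operatorname{tr}(RG_j)<\beta_j$, because the first term of $\alpha_j$ is positive unless $G_j=0$. Therefore $A+G_j/\beta_j\prec(z+4)I$, and
$$(R^{-1}-G_j/\beta_j)^{-1}\preceq R+\frac{RG_jR}{\beta_j-\operatorname{tr}(RG_j)} .$$
Taking the trace against $G$ shows that the new potential is at most $\operatorname{tr}(GR)+\delta=\Phi$.

Start from $A=0$, $B=0$, $l=-2p$ and $z=4b$, and take $r$ such steps. At the end, $B\succeq(r/2)I$ and $A\preceq4(b+r)I$. Multiplying all weights by $2/r$ proves the lemma. ∎
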